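\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\title{Online Optimization of Smoothed Piecewise Lipschitz Functions\\ in Subpolynomial Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{CK} showed that smoothed piecewise constant functions on $[0,1)$ can be optimized online with regret $O(\sqrt{T\log T})$ in logarithmic time per round. Their algorithm remembers every discontinuity, so its memory is linear in the horizon $T$. Discretization brings this down to about $\sqrt T$, and we show that no implementation of their forecaster can do substantially better. We then give a different algorithm with regret $O(\sqrt{T\log T})$, polylogarithmic expected amortized time per round, and memory
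\[ 2^{O(\sqrt{\log T\log\log T})}=T^{o(1)}. \]
With this much memory, the optimal general-purpose algorithm for the experts problem guarantees only regret $T^{2/3-o(1)}$. All three of our bounds extend to piecewise Lipschitz functions, for which Cohen-Addad and Kanade asked whether an efficient algorithm exists.
\end{abstract}

\section{Introduction}

This paper is about the resources needed to tune a parameter online. Suppose a service runs a heuristic on a long stream of instances and may change one real parameter of the heuristic between instances \citep{GR}. If the heuristic makes discrete choices, then the quality of its output is a discontinuous function of the parameter. The service would like to do almost as well as the best fixed parameter, while spending little on the tuning itself.

\citet{CK} modeled this as a repeated game. In round $t$ the learner picks $x_t\in[0,1)$ and earns $f_t(x_t)$, where $f_t$ has $k$ constant pieces. An oblivious adversary chooses the functions, except that each breakpoint is drawn from a density bounded by $\sigma$. Their main result is that an exponentially weighted forecaster has regret $O(\sqrt{T\log(k\sigma T)})$ and can be run in time $O(k\log(kT))$ per round.

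Their algorithm is fast, but its data structure grows to $\Theta(kT)$ nodes. One may instead track the total payoff of about $k\sigma\sqrt T$ grid points. This looks like a natural limit. The total payoff can have nearly $\sqrt T$ separate peaks, each high enough to matter, and locating the highest one requires nearly $\sqrt T$ bits (Theorem~\ref{thm:lower}). We show that a learner can nevertheless \emph{earn} as much as the highest peak with far less memory than it would need to \emph{locate} it.

\subsection{Our Results}

We allow each piece to be $L$-Lipschitz. The case $L=0$ is the model of \citet{CK}.

\begin{theorem}\label{thm:main}
Let $\Lambda=\log(4k\sigma(L+1)T)$. There is a full-information algorithm that, against every smoothed oblivious adversary,
\begin{enumerate}
\item has expected regret $O(\sqrt{T\Lambda})$;
\item takes expected time $(k+L)\Lambda^{O(1)}$ per round, averaged over the rounds;
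\item never uses more than $(k+L)\,\Lambda^{O(1)}\,2^{O(\sqrt{\log T\log\Lambda})}$ words of memory.
\end{enumerate}
\end{theorem}

If $k$, $\sigma$ and $L$ are at most polynomial in $T$, the memory is $(k+L)T^{o(1)}$. Thus we keep the regret bound of \citet{CK}, including its logarithmic dependence on $k$ and $\sigma$, while reducing the memory from linear to subpolynomial and enlarging the class of functions. The price is in the running time, which has a higher power of the logarithm and is bounded only in expectation and on average.

The core of the proof does not use smoothness. It applies to any fixed sequence of step functions on $N$ ordered points, and its memory depends on the average number of jumps per round (Theorems~\ref{thm:regret} and~\ref{thm:resources}).

The idea is as follows. Split the domain into about $b$ parts that receive equal shares of the jumps. A recursive learner in every part would multiply the memory by $b$, so we run such learners in only a few parts at a time, for short trials. Restarting a learner $b$ times multiplies its regret by $\sqrt b$. Confining it to one part divides its regret by $\sqrt b$. These two effects cancel. We use the trials to remove a $1/\mathrm{polylog}$ fraction of the regret of any given strategy, and we repeat this polylogarithmically many times. Each level of the recursion then costs only a polylogarithmic factor in regret and in memory.

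\subsection{Related Work}

The closest work is that of \citet{CK}. \citet{BDV} extended its regret bound to piecewise Lipschitz functions under a condition called dispersion, with time per round polynomial in $T$. \citet{BDP} treat semi-bandit feedback, and \citet{HRS} treat adaptive smoothed adversaries. \citet{MBB} give data structures for piecewise polynomial payoffs in $d$ dimensions. Their time per round is $O(dt^{(d+1)/2})$ against a smoothed adversary, and polylogarithmic when the boundaries arrive in random order. To our knowledge, no algorithm in this line of work has memory subpolynomial in $T$.

Memory has been studied for the unstructured problem with $n$ experts. \citet{SWXZ} proved that with $S$ bits the regret is $\Omega(\sqrt{nT/S})$, as long as this is below the trivial bound. \citet{PZ} obtained sublinear regret in sublinear memory. \citet{PR} attained the optimal rate $\tilde O(\sqrt{nT/S})$ against oblivious adversaries. On a grid of $n$ points, their algorithm gives regret $\tilde O(\sqrt{nT/S}+k\sigma T/n)$ in our setting. For fixed $k$ and $\sigma$, the best choice of $n$ makes this $\tilde O(T^{2/3}S^{-1/3})$, which reaches $\tilde O(\sqrt T)$ only when $S$ is about $\sqrt T$. We owe to the last two papers the ideas of auditioning randomly sampled candidates and of stacking learners so that each improves on the one below. Our candidates are themselves learners, which lose their state when they are dropped.

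Several other ingredients are known. Our rule for splitting intervals is of the kind used in quantile summaries \citep{SBAS}. The method for combining a candidate with a baseline at almost no risk is from \citet{EKMW} and \citet{SNL}. At the top level we use the lazily updated tree of \citet{CK}. Our treatment of Lipschitz pieces is an instance of randomized multilevel estimation \citep{RG}. Related hierarchical estimators were used for Lipschitz bandits with two-point feedback by \citet{ERCMG}.

\subsection{Discussion}

We do not know whether polylogarithmic memory is enough for regret $\tilde O(\sqrt T)$. Our recursion loses a polylogarithmic factor at every level, and making it shallower requires a larger branching factor.

Like \citet{CK}, we assume an oblivious adversary, and our proof depends on this. For unstructured experts, adaptive adversaries are known to force much larger memory \citep{PR}. We also use full information, since many points are evaluated in each round. The memory needed under bandit feedback, or in higher dimensions, remains open.

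\section{Setting}

The parameters $T\ge2$, $k\ge1$, $\sigma\ge1$ and $L\ge0$ are known to the learner. The functions $f_1,\dots,f_T$ are generated before play begins, as follows.
\begin{enumerate}
\item For each $t$, the adversary chooses $k-1$ distributions on $(0,1)$ with densities at most $\sigma$, and $k$ functions $v_{t,1},\dots,v_{t,k}:[0,1)\to[0,1]$ that are $L$-Lipschitz.
\item Nature independently draws one breakpoint from each distribution.
\item The breakpoints of round $t$ cut $[0,1)$ into $k$ half-open intervals, and $f_t=v_{t,i}$ on the $i$th of them.
\end{enumerate}
In round $t$ the learner plays $x_t$. It may then read the sorted breakpoints of $f_t$ and evaluate $f_t$ anywhere. This access ends with the round. The regret is
\[ \sup_{x\in[0,1)}\sum_{t=1}^T f_t(x)-\sum_{t=1}^T f_t(x_t). \]

Arithmetic operations, exponentials, logarithms, evaluations of $f_t$ and uniform random draws take unit time. A word holds one number; Section~\ref{sec:impl} explains why $O(\Lambda)$ bits per word suffice. We write $\log$ for $\log_2$ and $a_+$ for $\max\{a,0\}$.

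We begin with three elementary observations. The first is the only place where our upper bounds use smoothness, and it is essentially in \citet{CK}.

\begin{observation}\label{obs:grid}
If $N\ge k^2\sigma T^3+LT$, then the best multiple of $1/N$ in $[0,1)$ has total payoff within $3$ of $\sup_x\sum_tf_t(x)$ in expectation.
\end{observation}
\begin{proof}
Two given breakpoints lie in the same grid cell with probability at most $\sigma/N$. So with probability at least $1-1/T$, no cell contains two breakpoints. In that case, rounding $x$ down to the grid loses at most $1+LT/N\le2$. Otherwise it loses at most $T$.
\end{proof}

We take $N=2^J\ge 2$ and identify the grid with $[N]=\{0,\dots,N-1\}$. A \emph{jump} of $f:[N]\to[0,1]$ is a pair $\{x-1,x\}$ with $f(x-1)\ne f(x)$. It is \emph{inside} an interval $I$ if both of its points belong to $I$. A function on $[N]$ is presented as the sorted list of its jumps and values. Evaluating it, or counting its jumps inside an interval, then takes time $O(J)$.

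Given a sequence of such functions, a dyadic interval $I$ and a number $\theta>0$, the \emph{$\theta$-partition} of $I$ evolves as follows. Initially its only part is $I$. Each part counts the jumps that have appeared inside it since its creation. At the end of a round, every part whose count exceeds $\theta$ is replaced by its two halves, with counts zero. This process is deterministic, and singletons are never split.

\begin{observation}\label{obs:partition}
Suppose that at most $U$ jumps appear inside $I$, where $U>0$. Then there are fewer than $U/\theta$ splits. Each point belongs to at most $J+1$ successive parts. During its life a part has at most $\theta$ jumps inside it, not counting the round that splits it.
\end{observation}
\begin{proof}
Each jump is counted by at most one part, and each split uses up more than $\theta$ jumps. A split halves the length of a part. The last assertion is the splitting rule.
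\end{proof}

The third observation is the analysis of the combining rule of \citet{EKMW} and \citet{SNL}. Think of $\rho_t$ as the advantage of a candidate over a baseline, and of $p_t$ as the probability of following the candidate.

\begin{observation}\label{obs:mix}
Let $\Delta\ge1$, $W_1>0$ and $\rho_1,\dots,\rho_w\in[-1,1]$. Put $W_{t+1}=W_t(1+\rho_t/(2\Delta))$ and $p_t=W_t/(1+W_t)$. Then
\begin{align}
\sum_{t=1}^w p_t\rho_t&\ge2\Delta\bigl(\ln(1+W_{w+1})-W_1\bigr),\label{eq:safe}\\
\ln W_{w+1}&\ge\ln W_1+\frac1{2\Delta}\sum_{t=1}^w\rho_t-\frac{w}{4\Delta^2}.\label{eq:grow}
\end{align}
\end{observation}
\begin{proof}
We have $(1+W_{t+1})/(1+W_t)=1+p_t\rho_t/(2\Delta)$. Taking logarithms, summing and using $\ln(1+z)\le z$ gives \eqref{eq:safe}. For \eqref{eq:grow}, use $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$.
\end{proof}

\section{Full Information Setting}

This section treats piecewise constant functions. Section~\ref{sec:lower} shows that a better data structure for the exponentially weighted forecaster cannot give Theorem~\ref{thm:main}. Section~\ref{sec:alg} presents our algorithm and bounds its regret. Section~\ref{sec:impl} bounds its memory and running time.

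\subsection{Lower Bound for Locating a Good Point}\label{sec:lower}

We use two standard results.
\begin{itemize}
\item In the index problem, Alice holds $a\in\{0,1\}^n$ and sends one message to Bob, who holds $i$ and must output $a_i$. Success with any fixed probability above $1/2$ requires $\Omega(n)$ bits \citep{KNR}.
\item The empirical distribution function of $n$ independent samples from one distribution is uniformly within $z/\sqrt n$ of the true one, except with probability $2e^{-2z^2}$ \citep{Massart}.
\end{itemize}

\begin{theorem}\label{thm:lower}
Let $k=2$, $\sigma=8$ and $L=0$. Let $T$ be a multiple of $4$, and let $\sqrt T\le\Gamma\le T/40$. Suppose that, against every smoothed oblivious adversary, an algorithm outputs after round $T$ a point whose total payoff is within $\Gamma$ of the best, with probability at least $2/3$. Then it uses $\Omega(T/\Gamma)$ bits of memory.
\end{theorem}
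\begin{proof}
Put $n=\lfloor T/(40\Gamma)\rfloor$ and $T'=T/4$. Divide $[1/4,3/4)$ into $n$ equal blocks, and each block into two equal cells. Alice marks one cell of each block $i$, according to $a_i$.

She feeds the algorithm $T'$ functions $\one[x\ge c]$, with $c$ uniform on the union of the left halves of the marked cells. She then feeds it $T'$ functions $\one[x<c]$, with $c$ uniform on the union of their right halves. Both densities equal $8$. The expected sum of her functions is $T'(1+\phi(x))$, where $\phi$ is an $8$-Lipschitz tent of height $1/n$ on each marked cell and is zero elsewhere. She sends the state of the algorithm to Bob.

Let $B=[\alpha,\beta)$ be Bob's block. He supplies $T'$ functions $\one[x\ge c]$ with $c$ uniform on $[\alpha-1/8,\alpha]$, and $T'$ functions $\one[x<c]$ with $c$ uniform on $[\beta,\beta+1/8]$. The expected total payoff of $x$ is now
\[ T'\bigl(3+\phi(x)-\min\{1,8\operatorname{dist}(x,B)\}\bigr). \]
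Since $\phi$ vanishes at $\alpha$ and $\beta$, this is at most $3T'$ outside the marked cell of $B$. At the center of that cell it is $3T'+T'/n\ge3T'+10\Gamma$.

Apply Massart's inequality with $z=2$ to each of the four groups of functions. With probability at least $0.99$, the total payoff is everywhere within $4\sqrt T\le4\Gamma$ of its expectation. Every point within $\Gamma$ of the best then lies in the marked cell of $B$. So Bob learns $a_i$ with probability at least $0.65$.
\end{proof}

After $T$ rounds, the forecaster of \citet{CK} samples from the density proportional to $\exp(\eta\sum_tf_t)$, where $\eta=\Theta(\sqrt{(\log T)/T})$. With probability $1-o(1)$ the best piece of $\sum_tf_t$ has length $T^{-O(1)}$. The sample then falls more than $\Gamma$ short of the best with probability at most $T^{O(1)}e^{-\eta\Gamma}$. Theorem~\ref{thm:lower} therefore applies with $\Gamma=O(\sqrt{T\log T})$. Every implementation of this sampler needs $\Omega(\sqrt{T/\log T})$ bits.

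\subsection{A No-Regret Algorithm with Small Memory}\label{sec:alg}

Throughout this subsection and the next, the input is an arbitrary fixed sequence of functions $[N]\to[0,1]$. All probabilities refer to the algorithm's own random choices. We use the following parameters, whose constants we have not optimized:
\[
\ell=2^{15}+3\lceil\log(NT)\rceil,\qquad m=\ell^9,\qquad
b=2^{\lceil\sqrt{\log T\log\ell}+10\log\ell\rceil},\qquad
r=\Bigl\lceil\frac{\log T}{\log b}\Bigr\rceil .
\]
They satisfy
\begin{equation}\label{eq:params}
J+1\le\ell,\qquad b\ge8m,\qquad T\le b^r\le2^{\ell-1}.
\end{equation}

\paragraph{Local learners.}
For a dyadic interval $I$ and a depth $d\in\{0,\dots,r\}$, we define a learner $\A_d(I)$ for inputs with at most $b^d$ jumps inside $I$. At all times it holds a \emph{proposal} in $I$. A round is \emph{active} for $I$ if its function has a jump inside $I$. The learner ignores all other rounds. It has no regret in them, since all points of $I$ earn the same payoff.

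The learner $\A_0(I)$ always proposes the left endpoint of $I$. For $d\ge1$, the learner $\A_d(I)$ proposes the left endpoint until its first active round, which it discards. It then runs in \emph{phases} with budgets $u=1,2,4,\dots$. A phase ends at the first round that would bring its number of jumps inside $I$ above $u$. That round is discarded, and the next phase starts from scratch.

Algorithm~\ref{alg:phase} describes one phase. It has $m$ \emph{layers}, and each layer tries to improve on the points produced by the layer below. Layer $j$ divides the active rounds into consecutive \emph{windows} of length $w_j$. In each window it tries out a fresh local learner on at most one part, drawn from an urn. A successful trial adds another copy of that part to the urn.

\begin{algorithm}[t]
\textbf{input}: a dyadic interval $I$, a depth $d\ge1$, a budget $u$\smallskip

\textbf{set} up the $(u/b)$-partition of $I$. Each layer $j\in\{1,\dots,m\}$ draws $w_j$ and $\Delta_j$ independently and uniformly from $\{1,2,4,\dots,2^{\ell-1}\}$. Each layer has an urn with $3b$ slots. The first $2b$ slots list the parts created so far, in order of creation. The other $b$ slots are private to the layer and are initially empty.\smallskip

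\textbf{for} $t=1,2,\dots$ (counting active rounds only) \textbf{do}
\begin{enumerate}
\item Each layer $j$ that has not retired, and for which $w_j$ divides $t-1$, draws a uniformly random slot. If the slot holds a current part $I_j$, the layer opens a \emph{trial}: it starts a fresh copy of $\A_{d-1}(I_j)$ and sets $W_j=4^{-\ell}$.
\item Let $y_t^0$ be the left endpoint of $I$. For $j=1,\dots,m$, if layer $j$ has an open trial whose copy proposes $z_t^j$, set $y_t^j=z_t^j$ with probability $W_j/(1+W_j)$. In all other cases set $y_t^j=y_t^{j-1}$.
\item Hold the proposal $y_t^m$ until the next active round has been played, and call its function $f_t$. Stop if the budget is exceeded. Otherwise update the partition.
\item In each open trial, multiply $W_j$ by $1+\bigl(f_t(z_t^j)-f_t(y_t^{j-1})\bigr)/(2\Delta_j)$. Pass $f_t$ to the trial's copy, unless $I_j$ has just been split.
\item Close the trial of layer $j$ if $w_j$ divides $t$ or $I_j$ has just been split. A trial that closes with $W_j\ge2$ is a \emph{success}, and $I_j$ is then written into an empty private slot. A layer \emph{retires} after $b$ successes.
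\end{enumerate}
\caption{One phase of $\A_d(I)$}\label{alg:phase}
\end{algorithm}

By Observation~\ref{obs:partition}, a phase creates fewer than $2b$ parts, so the urns are large enough. We will use three further properties of the construction.
\begin{itemize}
\item The phases and the partitions depend only on the input.
\item No layer affects a lower layer.
\item The coins that a layer tosses in step 2 do not affect its own trials or weights.
\end{itemize}

Put $Z_d=\ell^{8d}\sqrt b$. We bound the positive part of the regret, because the recursion needs Markov's inequality.

\begin{lemma}\label{lem:local}
Let $0\le d\le r$, and suppose that the input has $U\le b^d$ jumps inside $I$. Then for every $x^*\in I$, the proposals $x_t$ of $\A_d(I)$ satisfy
\[ \E\Bigl(\sum_t\bigl(f_t(x^*)-f_t(x_t)\bigr)\Bigr)_+\le Z_d\sqrt U. \]
\end{lemma}
\begin{proof}
For $d=0$ we have $U\in\{0,1\}$ and the regret is at most $U$. Let $d\ge1$, assume the lemma for $d-1$, and write $Z=Z_{d-1}\ge\sqrt b$.

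Fix a phase with budget $u$. Since $b^d$ is a power of two and a phase with that budget cannot overflow, we have $u\le b^d$. Leaving out the discarded round, the phase has at most $u$ active rounds. Sums over $t$ below are over these rounds. Let
\[ D_j=\sum_t\bigl(f_t(x^*)-f_t(y_t^j)\bigr) \]
be the regret of layer $j$, so that $D_j\le u$. Put
\[ R=768\,\ell^4Z\sqrt u,\qquad Q=1536\,\ell^7. \]
Our goal is the inequality
\begin{equation}\label{eq:contract}
\E(D_j)_+\le\Bigl(1-\frac1Q\Bigr)\E(D_{j-1})_++\frac RQ+2\sqrt u .
\end{equation}
To prove it, condition on all random choices of the layers below $j$, including those of their copies. The points $y_t^{j-1}$ and the number $D=D_{j-1}$ are now fixed.

\medskip\noindent\emph{Step 1: a layer loses almost nothing, and gains from each success.}
During a trial, let $\rho_t=f_t(z_t^j)-f_t(y_t^{j-1})$, and let $p_t$ be the probability used in step 2. Outside trials, put $p_t=\rho_t=0$. Let $s$ be the number of successes of the layer. At most $u$ trials contain a round, and a success has $\ln(1+W_j)\ge\ln3>1$. Summing \eqref{eq:safe} over the trials gives
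\[ \sum_tp_t\rho_t\ge2\Delta_js-2\Delta_ju\,4^{-\ell}\ge2\Delta_js-1, \]
because $\Delta_j,u\le2^{\ell-1}$.

Write $D-D_j=\sum_tp_t\rho_t+\xi$. Given everything except the layer's coins in step 2, $\xi$ is a sum of at most $u$ independent centered variables, each of variance at most $1$. Hence
\begin{equation}\label{eq:layer}
D_j\le D-2\Delta_js+1+|\xi|,\qquad \E|\xi|\le\sqrt u.
\end{equation}

\medskip\noindent\emph{Step 2: if $D\ge R$, then one part has many good windows.}
From $u\ge D\ge R$ we get $\sqrt u\ge768\,\ell^4\sqrt b$, and so $D\ge768^2\ell^8b$. Let $\Delta$ be the largest power of two with $768\,b\ell^5\Delta\le D$. Then $1\le\Delta\le2^{\ell-1}$ and
\begin{equation}\label{eq:Delta}
\Delta\ge\frac{D}{1536\,b\ell^5}\ge\frac{Z\sqrt u}{2b\ell}.
\end{equation}
Put $K=24b\ell^2$ and $H=16\ell^2\Delta$, so that $D\ge2\ell KH$. The \emph{advantage} of a set of rounds is the sum of $f_t(x^*)-f_t(y_t^{j-1})$ over that set.

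The point $x^*$ lies in at most $\ell$ successive parts. So the life of one of them, $I^*$, has advantage at least $D/\ell$. Remove the last round of this life. The remaining interval of time has at most $u/b$ jumps inside $I^*$, and its advantage is at least $2KH-1\ge K(H+1)$.

Scan this interval from the left, and cut off a segment each time its advantage reaches $H$. Each segment has advantage in $[H,H+1)$, so we obtain at least $K$ segments. Among the first $K$, at most $K/4$ have more than $4u/K$ rounds, and at most $K/4$ have more than $4u/(bK)$ jumps inside $I^*$. Keep the others, of which there are at least $K/2$.

Each kept segment is a disjoint union of at most $2\ell$ dyadic windows $\{iw+1,\dots,(i+1)w\}$, with $w\in\{1,2,4,\dots,2^{\ell-1}\}$. One of these has advantage at least $H/(2\ell)=8\ell\Delta$. Choose one such window from each kept segment. At least $K/(2\ell)=12b\ell$ of the chosen windows have the same length $w$. Call them \emph{good}.

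The part $I^*$ is current throughout every good window. Let $U'$ be the number of jumps inside $I^*$ in a good window. By \eqref{eq:Delta} and $Z^2\ge b$,
\begin{equation}\label{eq:good}
w\le\frac{u}{6b\ell^2}\le\Delta^2,\qquad
Z\sqrt{U'}\le\frac{Z\sqrt u}{\sqrt6\,b\ell}\le\Delta,\qquad
U'\le b^{d-1}.
\end{equation}

\medskip\noindent\emph{Step 3: if $D\ge R$, then the layer has a fair chance of $b$ successes.}
With probability $\ell^{-2}$ the layer draws $(w_j,\Delta_j)=(w,\Delta)$. Condition on this event.

Suppose that the layer opens a trial on $I^*$ in a good window. The new copy uses fresh randomness on a fixed input. By the induction hypothesis, \eqref{eq:good} and Markov's inequality, its regret against $x^*$ in this window is at most $2\Delta$ with probability at least $1/2$. In that case the $\rho_t$ of the window sum to at least $8\ell\Delta-2\Delta\ge6\ell\Delta$. By \eqref{eq:grow}, the trial then ends with
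\[ \ln W_j\ge-\ell\ln4+3\ell-\tfrac14>\ln2, \]
so it is a success.

Suppose that a good window begins before the layer has retired, and that $I^*$ then occupies $i$ slots of the urn. We have $1\le i\le b$. Given the past, this window increases $i$ with probability at least $\frac{i}{3b}\cdot\frac12$. Since $i$ never decreases, the expected number of good windows that begin before retirement is at most
\[ \sum_{i=1}^b\frac{6b}{i}\le6b\ell. \]
If the layer never retires, this number is at least $12b\ell$. By Markov's inequality, the layer retires with probability at least $1/2$.

Removing the conditioning on $(w_j,\Delta_j)$ and using \eqref{eq:Delta}, we conclude that with probability at least $1/(2\ell^2)$,
\[ 2\Delta_js=2\Delta b\ge\frac{D}{768\,\ell^5}. \]

\medskip\noindent\emph{Step 4: summing over layers and phases.}
If $D\ge R$, then Step 3 and \eqref{eq:layer} show that the conditional expectation of $(D_j)_+$ is at most $(1-1/Q)D+2\sqrt u$. If $D<R$, then \eqref{eq:layer} alone bounds it by
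\[ D_++2\sqrt u\le(1-1/Q)D_++R/Q+2\sqrt u. \]
This proves \eqref{eq:contract}. Since $m/Q\ge\ell$, iterating it gives
\[ \E(D_m)_+\le ue^{-m/Q}+R+2Q\sqrt u\le1+R+2Q\sqrt u. \]
Adding $1$ for the discarded round that precedes the phase, we get at most $3842\,\ell^7Z\sqrt u$.

A phase with budget $u$ starts only if $U>u/2$. So the sum of $\sqrt u$ over all phases is at most $5\sqrt U$. The positive part is subadditive, and $5\cdot3842\le\ell$. The total is therefore at most $\ell^8Z\sqrt U=Z_d\sqrt U$.
\end{proof}

\paragraph{The top level.}
The factor $Z_r$ is subpolynomial in $T$, but we do not want it in the regret. Algorithm~\ref{alg:top} moves it into the memory bound. It runs a local learner in \emph{every} part of a sufficiently fine partition, and chooses among them by exponential weights.

\begin{algorithm}[t]
\textbf{set} $\theta=T/(\ell Z_r)^2$ and $\eta=\sqrt{8\ln(N)/T}$. Start the $\theta$-partition of $[N]$. Give its only part weight $1$ and a copy of $\A_r([N])$.\smallskip

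\textbf{for} $t=1,\dots,T$ \textbf{do}
\begin{enumerate}
\item Draw a part $I$ with probability proportional to its weight, and play its proposal $z_t(I)$.
\item Observe $f_t$, and multiply the weight of every part $I$ by $\exp(\eta f_t(z_t(I)))$.
\item Update the partition. When a part is split, give each half $I'$ one half of its weight and a fresh copy of $\A_r(I')$.
\item Pass $f_t$ to the copy of every part that was not split and for which the round is active.
\end{enumerate}
\caption{No-regret algorithm}\label{alg:top}
\end{algorithm}

\begin{theorem}\label{thm:regret}
On every fixed sequence $f_1,\dots,f_T:[N]\to[0,1]$, Algorithm~\ref{alg:top} has expected regret at most
\[ \sqrt{\tfrac12T\ln N}+\sqrt T+\log N \]
against the best point of $[N]$.
\end{theorem}
\begin{proof}
Let $x^*$ be the best point, and let $I_t$ be the part that contains it in round $t$. Condition on the randomness of the local learners, and let $P_t$ be the expected payoff of step 1.

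By Hoeffding's lemma, step 2 multiplies the total weight by at most $\exp(\eta P_t+\eta^2/8)$. Splitting preserves the total weight. The part containing $x^*$ is split at most $J$ times, so its final weight is at least $N^{-1}\exp(\eta\sum_tf_t(z_t(I_t)))$. Therefore
\[ \sum_tf_t(z_t(I_t))-\sum_tP_t\le\frac{\ln N}{\eta}+\frac{\eta T}{8}=\sqrt{\tfrac12T\ln N}. \]

There are at most $J+1$ distinct parts $I_t$. The copy of each one receives at most $\theta\le b^r$ jumps inside its interval. Apply Lemma~\ref{lem:local} to each copy, and add $1$ for each round that splits one of these parts. This gives
\[ \E\sum_t\bigl(f_t(x^*)-f_t(z_t(I_t))\bigr)\le(J+1)Z_r\sqrt\theta+J\le\sqrt T+\log N.\qedhere \]
\end{proof}

\begin{corollary}
Let $L=0$, and let $N$ be the least power of two with $N\ge k^2\sigma T^3$. Against every smoothed oblivious adversary, Algorithm~\ref{alg:top} has expected regret at most $\sqrt{\frac12T\ln N}+\sqrt T+\log N+3$.
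\end{corollary}
\begin{proof}
Condition on the draws of nature and apply Theorem~\ref{thm:regret}. Then use Observation~\ref{obs:grid}.
\end{proof}

For comparison, the bound of \citet{CK} is $2\sqrt{(e-2)T\ln(k^2\sigma T^3)}+1$.

\subsection{An Efficient Implementation}\label{sec:impl}

A local learner may have up to $m^r$ copies running beneath it, which is too many to visit in every round. We show that few of them see any given jump.

\begin{lemma}\label{lem:resources}
The learner $\A_d(I)$ can be implemented in $O(bm^d)$ words and started in constant time. On a fixed input with $U\le b^d$ jumps inside $I$, its expected total time on active rounds is $O(m\ell U)$.
\end{lemma}
\begin{proof}
Store the partition as a binary tree with fewer than $2b$ nodes and depth at most $J$. Each layer reserves $O(b)$ words for its urn, and space for one copy of $\A_{d-1}$. The memory satisfies $M_0=O(1)$ and $M_d\le mM_{d-1}+O(mb)$, so $M_d=O(bm^d)$.

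A fresh copy does nothing before its first active round, so it is started by recording its interval and resetting a flag. Each array is kept with its current length and never has to be cleared. Apart from the work that its copies do in their own active rounds, a phase spends $O(m\ell)$ time on setup, $O(m\ell)$ on each active round, and $O(\ell)$ on each jump within its budget. So a phase with budget $u$ spends at most $cu$ time itself, for some $c=O(m\ell)$.

Next we bound the number of jumps that one layer passes to its copies, counting those inside the copy's interval. For a slot $a$ and a window $B$, let $n(a,B)$ be the number that would be passed if $a$ were drawn at the start of $B$. This is zero if no trial would open, and it is determined before the draw. A filled slot is never overwritten during the phase. Hence $\sum_Bn(a,B)\le u/b$ for every $a$, by Observation~\ref{obs:partition}. The expected number of jumps passed by the layer is thus
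\[ \E\sum_B\frac1{3b}\sum_an(a,B)\le\frac ub. \]

We now show by induction on $d$ that the expected total time is at most $8cU$. This is clear for $d=0$. The input of a copy does not depend on that copy's own randomness. So a phase, with its copies, takes expected time at most $cu+8c\cdot mu/b\le2cu$, by \eqref{eq:params}. The budgets of all phases sum to at most $4U$.
\end{proof}

\begin{theorem}\label{thm:resources}
If $f_1,\dots,f_T$ have at most $V$ jumps in total, then Algorithm~\ref{alg:top} can be implemented in expected total time $O((T+V)\ell^{10})$, using at most
\[ (1+V/T)\,\ell^{O(1)}\,2^{O(\sqrt{\log T\log\ell})} \]
words of memory.
\end{theorem}
\begin{proof}
There are at most $1+V/\theta=1+(V/T)\,b\,\ell^{16r+2}$ parts at any time. Each needs $O(b\ell^{9r})$ words, for a total of $O((1+V/T)\,b^2\ell^{25r+2})$. The memory bound follows from the definition of $b$ and from $r\le1+\sqrt{\log T/\log\ell}$.

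The parts are the leaves of a binary tree of depth at most $J$. Following \citet{CK}, store at each node the total weight below it and a pending multiplier. One can then draw a part, split a part, or multiply the weights of a run of consecutive parts, in time $O(J)$.

Suppose that $f_t$ has $v$ jumps. At most $v$ parts have a jump inside them, and these are updated one at a time. The other parts form $O(v+1)$ runs, on each of which $f_t$ is constant. So the top level takes time $O((T+V)\ell)$ in all. Each jump is inside at most one part, so by Lemma~\ref{lem:resources} the local learners take expected time $O(m\ell V)$.
\end{proof}

\noindent{\bf Precision}. The memory bound does not rely on storing information in low-order digits. Apart from $O(\ell)$-bit integers and fixed parameters, the algorithm stores only weights and multipliers. Each is built from positive numbers by $2^{O(\ell)}$ additions and multiplications. Floating-point numbers with $O(\ell)$ bits therefore represent them with relative error $2^{-C\ell}$, for any desired constant $C$. Such errors add only $2^{-\ell}$ to the bounds in which the weights appear. The test $W_j\ge2$ has slack in both places where it is used, namely Steps 1 and 3 of Lemma~\ref{lem:local}.

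\section{Piecewise Lipschitz Setting}

When $L>0$, the restriction of $f_t$ to the grid may jump everywhere. We replace it by a random step function that has few jumps and, after rescaling, almost the same mean. Let $N=2^J$ be the least power of two with $N\ge k^2\sigma T^3+LT$, and put $\kappa=6(kJ+LJ^2)$.

\begin{lemma}\label{lem:sparse}
Let $f:[0,1)\to[0,1]$ have $k$ pieces, each $L$-Lipschitz. In time $O(\kappa\ell)$ and with $O(\kappa)$ words, one can sample a function $g:[N]\to[0,1]$ that has at most $2\kappa$ jumps and satisfies
\[ \Bigl|\E g(x)-\frac{1+f(x)}3\Bigr|\le\frac1T \]
at every grid point $x$.
\end{lemma}
\begin{proof}
Let $B\subseteq[0,1)$ be a dyadic interval of length $2^{-j}$, where $0\le j<J$. Write $B^+$ for its right half. Let $c_B$ be the value of $f$ at the midpoint of $B$ minus its value at the left endpoint. Telescoping along the binary expansion of a grid point $x$ gives
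\[ f(x)=f(0)+\sum_Bc_B\one[x\in B^+]. \]

Form a random function $\hat f$ as follows. Keep $f(0)$ and every term whose interval $B$ contains a breakpoint. Keep each other term independently with probability $q_j=\min\{1,JL2^{-j}\}$, and divide it by $q_j$ if it is kept. These other terms satisfy $|c_B|\le L2^{-j}$, and in particular they vanish if $L=0$. Thus $\E\hat f=f$ on the grid.

A term with $0<q_j<1$ changes by at most $|c_B|/q_j\le1/J$, whether or not it is kept. Each $x$ meets at most one term for each $j$. Hence $|\hat f-f|\le1$ on the grid, and $(1+\hat f)/3$ takes values in $[0,1]$.

The number of kept intervals is a sum of independent indicators with mean at most $kJ+LJ^2=\kappa/6$. By the Chernoff bound it exceeds $\kappa$ with probability at most $2^{-\kappa}\le1/T$. In that event stop sampling and output $g=0$. Otherwise output $g=(1+\hat f)/3$. Each kept interval contributes at most two jumps.

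At each level, the intervals containing breakpoints are found from the list of breakpoints. The randomly kept intervals are enumerated by drawing the geometrically distributed gaps between them. Each coefficient costs two evaluations of $f$. Sorting the endpoints and taking prefix sums then gives the list of jumps and values of $g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
After playing $x_t$, sample $g_t$ from $f_t$ by Lemma~\ref{lem:sparse} with fresh randomness, and give $g_t$ to Algorithm~\ref{alg:top}.

Condition on $f_1,\dots,f_T$, and let $x^*$ be their best grid point. The sequence $g_1,\dots,g_T$ is independent of the coins of Algorithm~\ref{alg:top}, so Theorem~\ref{thm:regret} applies to each of its outcomes. Also, $g_t$ is independent of $x_t$. Therefore
\[
\E\sum_t\bigl(f_t(x^*)-f_t(x_t)\bigr)\le3\,\E\sum_t\bigl(g_t(x^*)-g_t(x_t)\bigr)+6
=O\bigl(\sqrt{T\log N}+\log N\bigr).
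\]
Passing from the grid to $[0,1)$ adds at most $3$, by Observation~\ref{obs:grid}. The regret is also at most $T$, and $\log N=O(\Lambda)$. So it is $O(\sqrt{T\Lambda})$.

Finally, $\ell=O(\Lambda)$ and $\kappa=O((k+L)\Lambda^2)$. The bounds on time and memory follow from Lemma~\ref{lem:sparse} and from Theorem~\ref{thm:resources} with $V=2\kappa T$.
\end{proof}

\section{Applications}

\emph{Greedy heuristics.} \citet{GR} and \citet{CK} consider one-parameter families of greedy heuristics for problems such as knapsack and weighted independent set. On each instance, the payoff is a step function of the parameter with polynomially many pieces in the instance size. Whenever the payoffs lie in $[0,1]$ and the breakpoints follow the smoothed model, Theorem~\ref{thm:main} tunes the parameter with regret $\tilde O(\sqrt T)$. The memory is polynomial in the size of one instance and subpolynomial in the number of instances.

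\emph{Threshold classifiers.} Consider online classification on $N$ ordered points, with examples and labels fixed in advance by an adversary. The indicator that a threshold classifies one example correctly has at most one jump as a function of the threshold. Theorems~\ref{thm:regret} and~\ref{thm:resources} thus apply with $V=T$, and no smoothing is needed. For $N$ polynomial in $T$, they give a learner that always predicts with a threshold and uses $T^{o(1)}$ memory. In expectation it makes $O(\sqrt{T\log N})$ more mistakes than the best threshold.

These statements are asymptotic. Our constants are far too large for the memory savings to appear at practical horizons, and we report no experiments.

\end{document}
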